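\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[letterpaper,left=25mm,right=25mm,top=30mm,bottom=25mm]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{\varepsilon}}
\newcommand{\hi}{\overline{\varepsilon}}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Mistakes Can Stabilize Conditional Cooperation\\ in a Repeated Public Goods Game: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choi and Huhh (2021) studied threshold strategies in a repeated $n$-person public goods game in which intended contributions sometimes fail and a breakdown of cooperation is final. They showed that, if the probability of repetition is high enough, each conditional cooperative strategy is evolutionarily stable against the other threshold strategies on an open band of error rates, and that both ends of the band rise with the strategy's tolerance. This paper gives a short, self-contained proof of their theorem. One payoff identity handles all mutants at once and reduces stability to an inequality for a polynomial that does not involve the probability of repetition. One differentiation of this polynomial then gives both the bands and their order. The proof also yields an explicit critical probability of repetition for each strategy.

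\vspace{0.25in}\noindent\textbf{Keywords}: Conditional cooperation; Repeated public goods game; Behavioral mistakes; Evolutionary stability

\vspace{0.1in}\noindent\textbf{JEL Classification}: C72, C73, H41
\end{abstract}

\section{Introduction}

Reciprocity is harder to sustain in a group than in a pair. \citet{Joshi:1987} and \citet{Boyd_Richerson:1988} considered players who keep cooperating as long as enough of their partners do. If nobody errs, a player who tolerates some defection is exploited by defectors, while a player who tolerates none earns exactly as much as a tolerant mutant. No conditional cooperative strategy is then evolutionarily stable. For two players, mistakes are known to be capable of restoring stability, because they bring hidden differences between strategies into play \citep{Boyd:1989,Choi:2007}.

\citet{Choi_Huhh:2021} established such a result for groups of any size. In their model an intended contribution fails with probability $\eps$, the game is repeated with probability $\delta$, and cooperation does not resume after it has broken down. Their main theorem (their Propositions 5 and 6) states that, for $\delta$ high enough, every conditional cooperative strategy is evolutionarily stable among threshold strategies on an open band of error rates, and that both ends of the band increase with tolerance. Their Propositions 2--4 treat the least tolerant strategy and the limit $\delta\to1$.

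Their proof, the only one we know of, uses nine lemmas. It compares the resident separately with defectors, harder cooperators and softer cooperators. It then studies a ratio $\Delta(\eps;k)$ that depends on both $\eps$ and $\delta$. Second derivatives are used to show that this ratio has a single peak, and the ratios of neighboring strategies are compared at that peak, which is known only implicitly. The limit $\delta\to1$ has its own argument.

In this paper we prove all five propositions from two short lemmas. The first charges an arbitrary mutant for each round in which it departs from the residents' behavior, so that no mutant's payoff has to be solved for. The resulting stability condition has the form $G_k(\eps)>1/\delta$, where $k$ is the residents' threshold and $G_k$ is a polynomial free of $\delta$. The second lemma shows that $G_k'$ has the sign of a linear function and that
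\[
G_{k+1}-G_k=\frac{1-\eps}{k+1}\,G_k'.
\]
The bands, their order and their limits all follow from these two facts.

The tools have clear precedents. The first lemma is the accounting behind the one-shot deviation principle \citep{Blackwell:1965}, in the form known as the performance difference lemma \citep{Kakade_Langford:2002}. Obtaining evolutionary stability from strict optimality under mistakes is the idea of \citet{Boyd:1989}. The weighing of a present gain against the risk of triggering punishment is familiar from \citet{Green_Porter:1984} and \citet{Bendor_Mookherjee:1987}, and the role of the pivotal contributor from \citet{Palfrey_Rosenthal:1984}. \citet{PenaETAL:2014} simplified many results on multi-player games by means of Bernstein polynomials, and \citet{Pena_Noldeke:2018} used a similar relation between a difference and a derivative to order equilibria across group sizes. That neighboring curves cross at the peak of one of them was observed, for $\Delta$, by \citet[Lemma 8]{Choi_Huhh:2021}. What we add is the passage to $G_k$, for which the peak is explicit and the crossing is immediate. Our proofs use none of these results.

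Section \ref{sec model} describes the model. Section \ref{sec stability} gives the stability condition and the result for $\delta\to1$, and Section \ref{sec general} gives the main theorem for fixed $\delta$. The proofs are in two appendices.

\section{An $n$-Person Public Goods Game with Mistakes}\label{sec model}

We work in the model of \citet{Choi_Huhh:2021}. Groups of $n\ge2$ players are formed at random from a large population. In every round each player either \emph{tries} to contribute or \emph{withholds}. An attempt fails with probability $\eps\in(0,1)$, independently across players and rounds, whereas withholding never fails. A contribution that is actually made costs its author $c$ and gives $b/n$ to each of the $n$ members, where $0<b/n<c<b$. After each round the game continues with probability $\delta\in(0,1)$, and payoffs are added over rounds. We write
\[
\gamma=c-\frac bn>0,\qquad r=\frac{b-c}{\gamma}>0,
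\]
so that $\gamma$ is the net private cost of a contribution.

The strategies are $T_0,\dots,T_n$. The unconditional cooperator $T_0$ always tries, and the defector $T_n$ never does. For $1\le k\le n-1$, the conditional cooperator $T_k$ demands $k$ contributions besides her own. She observes only the total and does not notice her own mistakes. Thus she tries in the first round, and afterwards she tries exactly when the preceding total was at least $k+1$. A lower $k$ means more tolerance.

Fix $1\le k\le n-1$, and place a focal player with any strategy $\sigma$ among $n-1$ residents who use $T_k$. Call a round \emph{cooperative} if the residents try in it. Once a round has at most $k$ contributions, the residents stop. From then on the total is at most $1\le k$, so the breakdown is final, as it is in the payoff equations of Choi and Huhh.\footnote{See their Eqs (17) and (18). Other ways of reading the threshold rule are discussed at the end of Appendix \ref{app A}.} Let $V(\sigma)$ denote the focal player's expected payoff in this group.

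The strategy $T_k$ is \emph{evolutionarily stable} if, for each $j\ne k$, it earns strictly more than $T_j$ whenever $T_j$ has a sufficiently small population share $\mu>0$ and everyone else uses $T_k$. The two expected payoffs are polynomials in $\mu$, with values $V(T_k)$ and $V(T_j)$ at $\mu=0$. Hence $T_k$ is evolutionarily stable if $V(T_k)>V(T_j)$ for all $j\neq k$, and it is not if $V(T_k)<V(T_j)$ for some $j$.

\section{Behavioral Mistakes and Evolutionary Stability}\label{sec stability}

\subsection{The stability of the $T_k$ strategy}

Two probabilities describe a round in which everybody tries:
\[
\pi_k=\binom{n-1}{k}(1-\eps)^k\eps^{n-1-k},\qquad
Q_k=\sum_{s=k+1}^{n}\binom ns(1-\eps)^s\eps^{n-s}.
\]
With probability $\pi_k$ exactly $k$ of the focal player's partners contribute, so that her own contribution is pivotal. With probability $Q_k$ the total is high enough for cooperation to survive. A group of $T_k$ players earns nothing after a breakdown, so the resident payoff $v=V(T_k)$ satisfies
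\begin{equation}\label{eq v}
v=(1-\eps)(b-c)+\delta Q_k v.
\end{equation}

A contribution costs $\gamma$ and, when pivotal, preserves a future worth $\delta v$. By Eq \eqref{eq v}, its net return is
\begin{equation}\label{eq return}
\delta\pi_kv-\gamma=\gamma\,\frac{\delta G_k(\eps)-1}{1-\delta Q_k},
\qquad\text{where}\quad G_k(\eps)=Q_k+r(1-\eps)\pi_k.
\end{equation}
When this return is positive, all mutants $T_j$ are repelled together.

\begin{prop}\label{prop criterion}
Let $1\le k\le n-1$ and $\eps,\delta\in(0,1)$. If $\delta G_k(\eps)>1$, then $V(T_k)>V(T_j)$ for every $j\ne k$, so $T_k$ is evolutionarily stable. If $\delta G_k(\eps)<1$, then $V(T_k)<V(T_n)$, so $T_k$ is not evolutionarily stable.
\end{prop}
\begin{proof}
Given in Appendix \ref{app A}.
\end{proof}

For the least tolerant strategy we have $G_{n-1}(\eps)=(1+r)(1-\eps)^n$, and the condition becomes
\[
\delta(1-\eps)^n>\frac{c-b/n}{b-b/n}.
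\]
The right-hand side is below $1$, so the condition holds for $\delta$ near $1$ and small $\eps>0$. This is Proposition 2 of \citet{Choi_Huhh:2021}.

\subsection{The error rate and equilibrium selection as $\delta\to1$}

If $\delta$ may be taken as close to $1$ as we please, all that matters is whether $G_k(\eps)$ exceeds $1$. This gives Propositions 3 and 4 of \citet{Choi_Huhh:2021}.

\begin{prop}\label{prop limit}
There are numbers $0<\eps_{n-1}<\eps_{n-2}<\cdots<\eps_1<1$ such that the following holds for $1\le k\le n-1$. If $0<\eps<\eps_k$, then $G_k(\eps)>1$ and $T_k$ is evolutionarily stable for every $\delta\in(1/G_k(\eps),1)$. If $\eps_k\le\eps<1$, then $T_k$ is not evolutionarily stable for any $\delta\in(0,1)$.
\end{prop}
\begin{proof}
Given in Appendix \ref{app B}.
\end{proof}

A rising error rate therefore eliminates the conditional cooperators one at a time, beginning with the least tolerant. Here $\eps$ is fixed before $\delta$ is chosen, as in the original argument. The next section shows that, for $k\le n-2$, no single $\delta<1$ works for all small $\eps$.

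\section{The General Case of a Fixed $\delta<1$}\label{sec general}

For $1\le k\le n-1$, define
\begin{equation}\label{eq peak}
\eps_k^*=\Bigl(1-\frac cb\Bigr)\frac{n-1-k}{n-1},\qquad
\delta_k=\frac1{G_k(\eps_k^*)}.
\end{equation}
Parts (i) and (ii) below are the main theorem of \citet[Propositions 5 and 6]{Choi_Huhh:2021}, with explicit bounds in place of the assumption that $\delta$ is sufficiently high.

\begin{prop}\label{prop main}
We have $0<\delta_{n-1}<\cdots<\delta_1<1$, and the following statements hold.
\begin{enumerate}
\item[\upshape(i)] For $1\le k\le n-1$ and $\delta_k<\delta<1$, there is a nonempty interval $(\lo_k,\hi_k)$ such that $T_k$ is evolutionarily stable for $\eps\in(\lo_k,\hi_k)$ and is not for $\eps\notin[\lo_k,\hi_k]$. For $\delta<\delta_k$, it is not evolutionarily stable at any $\eps\in(0,1)$.
\item[\upshape(ii)] For $\delta_1<\delta<1$,
\[
0=\lo_{n-1}<\lo_{n-2}<\cdots<\lo_1
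\qquad\text{and}\qquad
0<\hi_{n-1}<\hi_{n-2}<\cdots<\hi_1<1.
\]
\item[\upshape(iii)] As $\delta$ increases to $1$, the interval $(\lo_k,\hi_k)$ expands to $(0,\eps_k)$.
\end{enumerate}
\end{prop}
\begin{proof}
Given in Appendix \ref{app B}.
\end{proof}

Like the original theorem, this leaves aside the boundary case $\delta G_k(\eps)=1$, in which $V(T_k)=V(T_n)$.

As an illustration, take $n=3$, $b=2$ and $c=1$. Then $G_2=4(1-\eps)^3$ and $G_1=(1-\eps)^2(1+8\eps)$, which gives $\delta_2=1/4$ and $\delta_1=16/27$. At $\delta=0.8$ the bands are approximately $(0,0.321)$ for $T_2$ and $(0.047,0.5)$ for $T_1$. The tolerant strategy withstands more mistakes. It also needs some, since without them a contribution is never pivotal.

\section{Conclusion}

This paper gave a short proof of the stability and selection results of \citet{Choi_Huhh:2021}. In their model, a conditional cooperator resists all other threshold strategies when a single contribution in a cooperative round pays for itself. This happens when $G_k$ lies above $1/\delta$. The curve $G_k$ has one peak, which produces a band of error rates. The curve $G_{k+1}$ lies above $G_k$ where $G_k$ rises and below it where it falls, which puts the bands in order.

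\appendix

\section{The Proof of Proposition \ref{prop criterion}}\label{app A}

For a focal player using $\sigma$ among $T_k$ residents, let $N_D$ be the expected number of cooperative rounds in which she withholds, and let $N_C$ be the expected number of rounds after the breakdown in which she tries.

\begin{lemma}\label{lem loss}
For every strategy $\sigma$,
\[
v-V(\sigma)=(1-\eps)\bigl[(\delta\pi_kv-\gamma)N_D+\gamma N_C\bigr].
\]
\end{lemma}

\begin{proof}
Let $X_t$ be her payoff in round $t$, taken to be $0$ if that round is not played. Put $U_t=v$ if round $t$ is played and is cooperative, and $U_t=0$ otherwise. The variables $L_t=U_t-X_t-U_{t+1}$ are bounded and vanish once the game has ended, and the game has finite expected length. Since $U_1=v$, telescoping gives
\[
v-V(\sigma)=\sum_{t\ge1}\mathbb E[L_t].
\]
Suppose that round $t$ is played, and condition on the past and on her choice in that round.
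\begin{itemize}
\item If the round is cooperative and she tries, the mean of $L_t$ is $0$ by Eq \eqref{eq v}.
\item If she withholds instead, her expected payoff in the round rises by $(1-\eps)\gamma$, and the probability that the total reaches $k+1$ falls by $(1-\eps)\pi_k$. The mean of $L_t$ is therefore $(1-\eps)(\delta\pi_kv-\gamma)$.
\item After the breakdown, $L_t=-X_t$. Its mean is $(1-\eps)\gamma$ if she tries and $0$ otherwise.
\end{itemize}
Summing over $t$ gives the identity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop criterion}]
By Eq \eqref{eq return}, the coefficient of $N_D$ has the sign of $\delta G_k-1$. The defector has $N_D\ge1$ and $N_C=0$, so $v-V(T_n)$ has this sign too.

Now let $\delta G_k>1$, so that both coefficients are positive, and take a mutant $T_j$ with $j\ne k,n$. Everybody tries in the first round. With positive probability, exactly $\max(j,k)$ contributions are made and a second round is played. In that round the strategy with the lower index tries and the other withholds. Hence $N_D+N_C>0$, and $v>V(T_j)$.
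\end{proof}

\noindent\textit{Remark on the threshold rule.} Lemma \ref{lem loss} allows any mutant. It therefore also covers the version of a harder mutant in Lemma 2 of Choi and Huhh, who reacts only to the mistakes of others and then defects forever.

One might also let a $T_k$ player who withheld on purpose resume after a total of $k$ rather than $k+1$. For residents with $k\ge2$ the breakdown is still final, and the proof is unchanged. For $k=1$ a lone $T_0$ could then restart cooperation. The original analysis excludes such restarts, and the theorem needs this. With restarts, the term $\gamma N_C$ in Lemma \ref{lem loss} would become $(\gamma-\delta v)N_C$, so $T_0$ would invade whenever $\delta G_1\ge1$, and $T_n$ would invade otherwise.

\section{The Proof of Propositions \ref{prop limit} and \ref{prop main}}\label{app B}

Primes denote derivatives with respect to $\eps$.

\begin{lemma}\label{lem shape}
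For $0<\eps<1$,
\begin{align}
G_k'&=\frac{n(1+r)\pi_k}{\eps}\,(\eps_k^*-\eps) &&(1\le k\le n-1),\label{eq slope}\\
G_{k+1}-G_k&=\frac{1-\eps}{k+1}\,G_k' &&(1\le k\le n-2).\label{eq step}
\end{align}
\end{lemma}

\begin{proof}
Set $\pi_n=0$. The term of $Q_k$ with index $s$ has derivative $n(\pi_s-\pi_{s-1})$, so $Q_k'=-n\pi_k$. The term with $s=k+1$ equals $\frac n{k+1}(1-\eps)\pi_k$, so the derivative of $(1-\eps)\pi_k$ is $(k+1)(\pi_{k+1}-\pi_k)$. Therefore
\begin{align*}
G_k'&=-n\pi_k+r(k+1)(\pi_{k+1}-\pi_k),\\
G_{k+1}-G_k&=-\frac n{k+1}(1-\eps)\pi_k+r(1-\eps)(\pi_{k+1}-\pi_k).
\end{align*}
Comparing the two lines gives Eq \eqref{eq step}. Substituting $(k+1)\pi_{k+1}=(n-1-k)\frac{1-\eps}{\eps}\pi_k$ in the first line gives
\[
G_k'=\frac{\pi_k}{\eps}\bigl[r(n-1-k)-n(1+r)\eps\bigr].
\]
This is Eq \eqref{eq slope}, because $\frac r{n(1+r)}=\frac{b-c}{(n-1)b}$.
\end{proof}

\begin{proof}[Proof of Propositions \ref{prop limit} and \ref{prop main}]
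For $0<\delta\le1$, let $I_k(\delta)=\{\eps\in(0,1):G_k(\eps)>1/\delta\}$.

\medskip\noindent\textit{The bands.}
By Eq \eqref{eq slope}, $G_k$ increases strictly up to $\eps_k^*$ and then decreases strictly to $G_k(1)=0$. For $k\le n-2$ we have $\eps_k^*>0$ and $G_k(0)=1$. For $k=n-1$ we have $\eps_k^*=0$ and $G_k(0)=1+r$. In both cases the maximum $1/\delta_k$ exceeds $1$.

Hence, for $\delta_k<\delta\le1$, the set $I_k(\delta)$ is an interval $(\lo_k,\hi_k)$, and $G_k<1/\delta$ outside its closure. The upper end is the root of $G_k=1/\delta$ in $(\eps_k^*,1)$. The lower end is $0$ if $k=n-1$ or $\delta=1$, and otherwise it is the root in $(0,\eps_k^*)$. For $\delta<\delta_k$ we have $G_k<1/\delta$ everywhere. Proposition \ref{prop criterion} now gives Proposition \ref{prop main}(i).

\medskip\noindent\textit{Their order.}
Let $k\le n-2$ and $\delta_k<\delta\le1$. We evaluate Eq \eqref{eq step} at three points.
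\begin{itemize}
\item At $\eps_k^*$ we have $G_{k+1}=G_k=1/\delta_k$. Thus $\eps_k^*\in I_{k+1}(\delta)$. Since this point is not the peak of $G_{k+1}$, we also get $\delta_{k+1}<\delta_k$.
\item At $\hi_k$ we have $G_{k+1}<G_k=1/\delta$. Thus the interval $I_{k+1}(\delta)$, which contains $\eps_k^*$, ends before $\hi_k$. That is, $\hi_{k+1}<\hi_k$.
\item If $\delta<1$, then at $\lo_k$ we have $G_{k+1}>G_k=1/\delta$. Thus $\lo_k\in I_{k+1}(\delta)$, and $\lo_{k+1}<\lo_k$.
\end{itemize}
This proves the order of the $\delta_k$ and Proposition \ref{prop main}(ii).

\medskip\noindent\textit{The limit.}
Define $\eps_k$ by $I_k(1)=(0,\eps_k)$. The second point above, with $\delta=1$, gives $\eps_{k+1}<\eps_k$. We have $G_k>1$ on $(0,\eps_k)$ and $G_k\le1$ on $[\eps_k,1)$, so Proposition \ref{prop limit} follows from Proposition \ref{prop criterion}. Finally, the sets $I_k(\delta)$ grow with $\delta$, and their union over $\delta<1$ is $I_k(1)$. This is Proposition \ref{prop main}(iii).
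\end{proof}

\begin{thebibliography}{12}

\bibitem[{Bendor \& Mookherjee(1987)}]{Bendor_Mookherjee:1987}
Bendor, J., \& Mookherjee, D. (1987).
\newblock Institutional structure and the logic of ongoing collective action.
\newblock {\em American Political Science Review\/}, {\em 81\/}(1), 129--154.

\bibitem[{Blackwell(1965)}]{Blackwell:1965}
Blackwell, D. (1965).
\newblock Discounted dynamic programming.
\newblock {\em Annals of Mathematical Statistics\/}, {\em 36\/}(1), 226--235.

\bibitem[{Boyd(1989)}]{Boyd:1989}
Boyd, R. (1989).
\newblock Mistakes allow evolutionary stability in the repeated prisoner's dilemma game.
\newblock {\em Journal of Theoretical Biology\/}, {\em 136\/}(1), 47--56.

\bibitem[{Boyd \& Richerson(1988)}]{Boyd_Richerson:1988}
Boyd, R., \& Richerson, P.~J. (1988).
\newblock The evolution of reciprocity in sizable groups.
\newblock {\em Journal of Theoretical Biology\/}, {\em 132\/}(3), 337--356.

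\bibitem[{Choi(2007)}]{Choi:2007}
Choi, J.-K. (2007).
\newblock Trembles may support cooperation in a repeated prisoner's dilemma game.
\newblock {\em Journal of Economic Behavior \& Organization\/}, {\em 63\/}(3), 384--393.

\bibitem[{Choi \& Huhh(2021)}]{Choi_Huhh:2021}
Choi, J.-K., \& Huhh, J.~S. (2021).
\newblock Behavioral mistakes support cooperation in an N-person repeated public goods game.
\newblock arXiv:2106.15994.

\bibitem[{Green \& Porter(1984)}]{Green_Porter:1984}
Green, E.~J., \& Porter, R.~H. (1984).
\newblock Noncooperative collusion under imperfect price information.
\newblock {\em Econometrica\/}, {\em 52\/}(1), 87--100.

\bibitem[{Joshi(1987)}]{Joshi:1987}
Joshi, N.~V. (1987).
\newblock Evolution of cooperation by reciprocation within structured demes.
\newblock {\em Journal of Genetics\/}, {\em 66\/}(1), 69--84.

\bibitem[{Kakade \& Langford(2002)}]{Kakade_Langford:2002}
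Kakade, S., \& Langford, J. (2002).
\newblock Approximately optimal approximate reinforcement learning.
\newblock In {\em Proceedings of the 19th International Conference on Machine Learning\/}, 267--274.

\bibitem[{Palfrey \& Rosenthal(1984)}]{Palfrey_Rosenthal:1984}
Palfrey, T.~R., \& Rosenthal, H. (1984).
\newblock Participation and the provision of discrete public goods: A strategic analysis.
\newblock {\em Journal of Public Economics\/}, {\em 24\/}(2), 171--193.

\bibitem[{Pe\~na et~al.(2014)}]{PenaETAL:2014}
Pe\~na, J., Lehmann, L., \& N\"oldeke, G. (2014).
\newblock Gains from switching and evolutionary stability in multi-player matrix games.
\newblock {\em Journal of Theoretical Biology\/}, {\em 346\/}, 23--33.

\bibitem[{Pe\~na \& N\"oldeke(2018)}]{Pena_Noldeke:2018}
Pe\~na, J., \& N\"oldeke, G. (2018).
\newblock Group size effects in social evolution.
\newblock {\em Journal of Theoretical Biology\/}, {\em 457\/}, 211--220.

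\end{thebibliography}

\end{document}
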